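# THE VALUE OF LOG-CONCAVITY IN DISCRETE MOMENT PROBLEMS AND APPROXIMATE INCLUSION–EXCLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first $m$ binomial moments of $n$ events confine the probability that at least $r$ of them occur to an interval. We study the worst-case length of this interval when the number of occurring events is known to have a log-concave distribution. For the union, and all $2\le m<n$, the length is $m^{-1}\exp(-\Theta(m^2/n))$. It is therefore $O(1/m)$ for any number of events, and a closed formula attains the accuracy $O(1/m)$. For $r\le (n+1)/2$ and $2\le m\le c\sqrt{rn}$, with a small absolute constant $c$, its exact order is $\min\{r/(m\log(r+1)),\,1/\log^2m\}$. In the same range, unimodality with known mode leaves a worst-case length bounded away from zero. We also show that the supremum of the total variation distance between two log-concave distributions with the same first $m$ moments is asymptotic to $\pi^4/(16\log^2m)$ on the integers, and to $\pi^4/(32\log^2m)$ for densities on the line.

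*Mathematics subject classification:* 60E15, 44A60, 41A44, 90B25.

*Keywords and phrases:* Discrete moment problem, bounding probabilities, inclusion–exclusion, log-concavity, unimodality.

## 1. Introduction

Let $\xi$ count how many of the events $A_1,\dots,A_n$ occur, and let $p_k=P(\xi=k)$. Assume that the binomial moments

$$S_j=E\binom{\xi}{j}=\sum_{i_1<\dots<i_j}P(A_{i_1}\cdots A_{i_j}),\qquad j=1,\dots,m,$$

are available, where $m<n$, and that $p$ belongs to a given class $\mathcal C$ of distributions on $\{0,\dots,n\}$. With $S_0=1$, the best bounds for $P(\xi\ge r)$ are the optimum values of

$$\min(\max)\ \sum_{k=r}^np_k$$

subject to

$$\sum_{k=0}^n\binom kj p_k=S_j,\quad j=0,\dots,m,\qquad p\in\mathcal C. \tag{1.1}$$

Let $W_{\mathcal C}(n,m,r)$ be the supremum, over all feasible right hand sides, of the difference between the two optimum values. Every distribution of $\xi$ can be realized by exchangeable events. Hence the worst case is unchanged if all individual intersection probabilities of order at most $m$ are known. Passing to complements interchanges $r$ and $n+1-r$, so we take $r\le(n+1)/2$.

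Without shape information, (1.1) is a linear program of the kind studied by Prékopa [14, 15]. Linial and Nisan [11] discovered that about $\sqrt n$ moments are then needed to approximate the probability of the union. Their result was refined and extended by Kahn, Linial and Samorodnitsky [9], Sherstov [16] and de Wolf [19], the last two using a theorem of Paturi [12]. The gap is bounded away from zero for $m\le c\sqrt{rn}$, and it is $\exp(-\Theta(m^2/n))$ for $m\ge C\sqrt{rn}$.

Subasi, Subasi and Prékopa [17] took for $\mathcal C$ the unimodal distributions with known mode, and observed in examples that the bounds become much tighter. In both of their applications the distribution is in fact log-concave. Chen, He, Jiang, Ryan and Zhang [4] treated the nonconvex log-concave problem and proved that it has piecewise geometric optimal solutions. For symmetric log-concave densities, Eskenazis, Nayar and Tkocz [5] identified the extremizers of one moment when others are fixed. Sharp tail bounds for log-concave densities with two given moments appear in [7, 13].

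These papers describe extremal distributions and bounds for given data. Our question is how much the shape information is worth as $m$ and $n$ grow. Write $\mathcal L$ for the log-concave distributions and $\mathcal U$ for the unimodal distributions with mode $r$. We prove that, for $2\le m\le c\sqrt{rn}$,

$$W_{\mathcal U}(n,m,r)\ge c,\qquad W_{\mathcal L}(n,m,r)\asymp\omega(m,r):=\min\Big\{\frac{r}{m\log(r+1)},\ \frac1{\log^2m}\Big\}. \tag{1.2}$$

The upper bound $W_{\mathcal L}\le C\omega$ holds for every $n$. Thus the Linial–Nisan barrier survives unimodality and disappears under log-concavity. For $m\ge C\sqrt{rn}$ we obtain $W_{\mathcal L}=m^{-1}\exp(-\Theta(m^2/n))$, and for the union this holds for all $2\le m<n$. For unbounded $r$, our upper and lower estimates do not match between the two ranges. For arbitrary events determined by $\xi$, with $n$ unrestricted, we find the exact asymptotic value of the gap.

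A uniform estimate by a negative power of $\log m$, for distribution functions, was given by Klivans and Meka [10]. They require only one of the two distributions to be log-concave. Logarithmic rates of polynomial approximation with exponential weights go back to Freud, Giroux and Rahman [6]. Bizeul and Klartag [1] derive such rates from the conformal map of a strip, which we also use, and point out the contrast with the half-line. Complex-analytic estimates for polynomials with a multiple zero at $1$ are familiar from [2]. Our lower bounds use interpolation at quadratically spaced nodes, an idea taken from [9] and [3].

Section 2 collects the tools. Section 3 treats total variation distance under power moment information. Section 4 contains the results on (1.1), and Section 5 returns to the two applications of [17].

## 2. Basic Notions and Theorems

The letters $c,C$ denote positive absolute constants which may change from line to line. A nonnegative sequence is *log-concave* if its support is an interval and $p_k^2\ge p_{k-1}p_{k+1}$. Convolution preserves log-concavity of sequences and of functions (see [15]). Sequences are extended by zero to all integers, and $\Delta p_k=p_k-p_{k-1}$.

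A sequence $\psi$ is *$m$-null* if $\sum_k\psi_kP(k)=0$ for every polynomial $P$ of degree at most $m$. Two distributions have the same first $m$ power moments, or equivalently binomial moments, exactly when their difference is $m$-null.

We write $\tilde\psi$ for the piecewise linear interpolant of $\psi$. Since $\int_0^1|(1-x)\alpha+x\alpha'|\,dx\ge(|\alpha|+|\alpha'|)/4$,

$$\tfrac12\sum_k|\psi_k|\le\|\tilde\psi\|_1\le\sum_k|\psi_k|. \tag{2.1}$$

If $p$ is the distribution of $\xi$, then $\tilde p$ is the density of $\xi$ plus an independent triangular variable on $(-1,1)$. Interpolation therefore preserves equality of moments.

We use two known theorems. The first is the Bohr–Favard inequality (see [8]). Its $L^1$ form follows from the usual sup norm form by convolving with bounded functions. The norm of a measure is its total variation.

**THEOREM 1.** *Let $u\in L^1(\mathbb R)$ have Fourier transform vanishing on $(-T,T)$. Then*

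$$\|u\|_1\le\frac{\pi}{2T}\|u'\|_1,\qquad \|u\|_1\le\frac{\pi^2}{8T^2}\|u''\|_1,$$

*whenever the derivative in question is a finite measure.*

**THEOREM 2** (de Wolf [19]). *For $1\le t\le n$ and $2^{-n}\le\varepsilon\le1/3$, some polynomial of degree at most $C(\sqrt{tn}+\sqrt{n\log(1/\varepsilon)})$ is within $\varepsilon$ of the indicator of $\{k\ge t\}$ on $\{0,\dots,n\}$.*

For a distribution with mean $\mu$ and variance $\sigma^2$ we always put

$$M=\frac1{1+\sigma},\qquad\beta=\frac M{30}.$$

The next two lemmas are standard.

**LEMMA 1.** *A log-concave distribution $p$ has $\max p_k\ge3M/16$, its modes are within $C/M$ of $\mu$, and for every $x$*

$$p_k\le CMe^{-2\beta|k-\mu|},\qquad\sum_k|\Delta p_k|e^{\pm\beta(k-x)}\le CMe^{\pm\beta(\mu-x)}. \tag{2.2}$$

*Proof.* Let $P=p_{k_0}$ be the maximum. By Chebyshev's inequality $(4\sigma+1)P\ge3/4$, so $P\ge 3M/16$ and $P/e\ge2\beta$.

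The least $L\ge1$ with $p_{k_0+L}\le P/e$ satisfies $L\le e/P$, and the same holds to the left of $k_0$. Log-concavity gives $p_k\le eP\exp(-P|k-k_0|/e)$. Hence $\sigma^2+(\mu-k_0)^2\le C/P^2$, which proves all assertions but the last.

The sequence $y_k=p_ke^{\pm\beta(k-x)}$ is unimodal. So the last sum is at most $2\max y_k+C\beta\sum y_k$, and the first inequality in (2.2) bounds both terms. □

**LEMMA 2.** *Let $F$ be analytic in a domain $D$, with $|F|\le B$ and a zero of order at least $m$ at $0$. Let $a,b>0$.*

(a) *If $D=\{\operatorname{Re}\zeta<b\}$, then $|F(\zeta)|\le B|\zeta/(2b-\zeta)|^m$. In particular, for $\lambda>0$,*

$$|F(-\lambda+it)|\le B\exp\Big(-\frac{2mb\lambda}{(\lambda+2b)^2+t^2}\Big).$$

(b) *If $D=\{-a<\operatorname{Re}\zeta<b\}$ and $s=a+b$, then*

$$|F(\lambda+it)|\le B\exp\Big(-\frac m2\sin\frac{\pi(\lambda+a)}s\,\sin\frac{\pi a}s\;e^{-\pi|t|/s}\Big).$$

*Proof.* Both parts are Schwarz's lemma. In (b), $w=e^{i\pi(\zeta+a)/s}$ maps $D$ onto the upper half-plane. Let $w_0$ be the image of $0$. Then

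$$1-\Big|\frac{w-w_0}{w-\bar w_0}\Big|^2=\frac{4\operatorname{Im}w\operatorname{Im}w_0}{|w-\bar w_0|^2}\ge \sin(\arg w)\sin(\arg w_0)\,e^{-\pi|t|/s}.\qquad\square$$

All our log-concave examples come from the following lemma. For $a,b>0$ put

$$v(x)=a\max(-x,0)+b\max(x,0).$$

**LEMMA 3.** *Let $0<b\le a\le1/4$, and let $\psi\ne0$ be finitely supported with $\sum\psi_k=0$. Put*

$$A=\sum_k|\psi_k|e^{v(k)},\qquad\gamma=\frac aA\sum_k(1+|k|)|\psi_k|e^{v(k)}.$$

*On every interval of integers containing the support of $\psi$ there are log-concave distributions with $p-q=\Gamma\psi$. There are also log-concave densities with $f-g=\Gamma'\tilde\psi$. Here*

$$\Gamma,\Gamma'\ge(1-3a)e^{-4\gamma}\frac{ab}{2A}.$$

*Proof.* Put $s=a+b$, $\tau=3a$ and $w_k=|\psi_k|e^{v(k)}/A$. Let $\nu$ be the probability measure with mass $(1-\tau)(w_{k-1}+2w_k+w_{k+1})/4$ at each integer $k$ and density $\tau(w_k+w_{k+1})/2$ on $(k,k+1)$. The function $V=v*\nu$ satisfies

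$$V''=s\nu,\qquad|V'|\le a,\qquad|V-v|\le\gamma.$$

Set $h=e^{-V}$, $\varepsilon=(1-\tau)e^{-2\gamma}s/(4A)$ and $y=\pm\varepsilon\tilde\psi$. Since $a\le\gamma$,

$$\varepsilon|\psi_k|\le(1-\tau)s\,w_kh(x)/4\qquad\text{for }|x-k|\le1.$$

Consequently the derivative of $F=h+y$ has a nonpositive jump at each integer. On $(k,k+1)$ we have $|y|,|y'|\le s(w_k+w_{k+1})h/4\le h/2$, and

$$FF''-F'^2=-V''hF+V'^2hy+2V'hy'-y'^2\le\frac{s(w_k+w_{k+1})h^2}4(-\tau+a^2+2a)\le0.$$

So both functions $h\pm\varepsilon\tilde\psi$ are positive and log-concave. Normalize them, either on the line or after restriction to the given integers. They have a common normalizing constant, which is at most $e^\gamma(1+1/a+1/b)\le e^{2\gamma}s/(ab)$. □

## 3. The Case of the Power Moment Problem

Let $d_{TV}$ be the largest difference between the probabilities that two distributions give to the same set, that is, half their $L^1$ distance.

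**THEOREM 3.** *As $m\to\infty$, the supremum of $d_{TV}$ over pairs of log-concave distributions on the integers with the same first $m$ moments is*

$$\Big(\frac{\pi^4}{16}+o(1)\Big)\frac1{\log^2m}.$$

*The same holds for finitely supported distributions. For log-concave densities on the line the supremum is $(\pi^4/32+o(1))/\log^2m$.*

In this section $\ell=\log m$, a number $0<\varepsilon<1/10$ is fixed, and $m$ is large in terms of $\varepsilon$.

### 3.1. The Upper Bound

Let $p,q$ be log-concave and let $\psi=p-q$ be $m$-null. We prove that, uniformly in $p$ and $q$,

$$\|\tilde\psi\|_1\le\Big(\frac{\pi^4}{16}+o(1)\Big)\frac1{\ell^2}. \tag{3.1}$$

Translate so that $|\mu|\le1$, and put $\delta=\ell^{-4}$.

***Step 1. Bounding the logarithmic slopes.*** Let $i$ be the first index with $p_i\ge\delta M$. By Lemma 1, $|i|\le CM^{-1}\log\ell$. Define

$$a=\min\{\log(p_i/p_{i-1}),\,M/\delta\}.$$

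Between $i-1$ and a mode, $\log p$ increases by at least $\log(c/\delta)$. Thus $cM\le a\le M\ell^4$.

Let $i'\ge i$ be the first index with $p_{i'+1}\le e^ap_{i'}$. For $k<i'$ replace $p_k$ by the number $p_{i'}e^{-a(i'-k)}$, which is at least $p_k$. If $a=M/\delta$, the added mass is at most $CM/a=C\delta$. Otherwise $i'=i$, the value at $i-1$ is unchanged, and the added mass is at most $\delta M/a\le C\delta$.

Treat the right tail in the same way, with a number $b\in[cM,M\ell^4]$. We obtain a positive log-concave sequence $p^*$ with

$$\sum_k|p^*_k-p_k|\le C\delta,\qquad e^{-b}\le p_k^*/p_{k-1}^*\le e^a.$$

For $k\le i$ we have $p_k\le CMe^{-a(i-k)}$, and $a|i|\le C\ell^4\log\ell$. With the corresponding estimate on the right, this gives

$$\tilde p(x)\le M\exp(\ell^5-v(x)). \tag{3.2}$$

Construct $q^*$ likewise. Interchanging $p$ and $q$ if necessary, we may assume that $s=a+b$ is at least the corresponding sum for $q$.

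***Step 2. The tails of $q$.*** The Laguerre polynomials $L_j$ are orthonormal for $e^{-y}dy$ on $[0,\infty)$. They are positive and nonincreasing on $(-\infty,0]$, and

$$\sum_jt^jL_j(y)=(1-t)^{-1}e^{-yt/(1-t)}$$

(see [18]). Put $a'=(1-\varepsilon)a$, define $t$ by $bt/(1-t)=a'/2$, and let

$$P(x)=(1-t)\sum_{j\le m/2}t^jL_j(bx).$$

Then $0<P(x)\le e^{-a'x/2}$ for $x\le0$, and $\int_0^\infty P^2e^{-bx}dx\le1/b$. By equality of moments and (3.2),

$$\int P^2\tilde q=\int P^2\tilde p\le C_\varepsilon e^{\ell^5}.$$

Let $D=\lceil\ell^6/M\rceil$, so that $c\ell^6\le aD\le2\ell^{10}$. The positive numbers $t^jL_j(-bD)$, once normalized, form a distribution with mean $t/(1-t)+bDt/(1-t)^2=O(\ell^{18})$. Markov's inequality gives $P(x)\ge P(-D)\ge\frac12e^{a'D/2}$ for $x\le-D$. Therefore the log-concave sequence $G(k)=\sum_{j\le k}q_j$ satisfies

$$G(-D-1)\le C_\varepsilon\exp(\ell^5-a'D),\qquad G(\lceil3/M\rceil)\ge1/2.$$

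It follows that $G(-D-1-j)\le e^{-(1-2\varepsilon)aj}$ for $j\ge0$. Summation by parts gives

$$\sum_kq_ke^{-(1-3\varepsilon)ak}\le\exp(\ell^{11}).$$

The reflected argument gives the same bound with exponent $(1-3\varepsilon)bk$. Both arguments also apply with $p$ in place of $q$.

***Step 3. Low frequencies.*** Apply Lemma 2(b) to $\sum\psi_ke^{\zeta k}$ in the strip $-(1-3\varepsilon)a<\operatorname{Re}\zeta<(1-3\varepsilon)b$. At $\lambda=0$ the product of the two sines is at least $c\ell^{-8}$. Hence

$$\Big|\sum_k\psi_ke^{ikt}\Big|\le\exp(-m^{\varepsilon/2})\qquad\text{for }|t|\le T':=(1-4\varepsilon)s\ell/\pi. \tag{3.3}$$

Put $T=(1-5\varepsilon)s\ell/\pi$, and note that $M\le T\le M\ell^5$.

Suppose first that $T\ge\pi$. Then every $|\psi_k|$ is at most $\exp(-m^{\varepsilon/2})$, and $1/M\le\ell^5$. The indices $|k|>m/M$ contribute at most $C/m$ to $\sum|\psi_k|$. So (3.1) holds, and we may assume that $T<\pi$. Then $s\le C/\ell$.

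Take $K(x)=TK_0(Tx)$, where the Schwartz function $K_0$ depends only on $\varepsilon$, such that $\hat K=1$ on $[-T,T]$ and $\hat K=0$ outside $[-T',T']$. By (3.3),

$$\|K*\tilde\psi\|_\infty\le C_\varepsilon T\exp(-m^{\varepsilon/2}),$$

while $\int|x||K*\tilde\psi|\le C_\varepsilon/M$. Splitting the integral at $|x|=m/M$ gives $\|K*\tilde\psi\|_1\le C_\varepsilon/m$.

Let $u$ be the interpolant of $p^*-q^*$. Then $\|K*u\|_1\le C_\varepsilon\delta$. By Bernstein's inequality, the $j$th derivative of $K*u$ has $L^1$ norm at most $C_\varepsilon T^j\delta$ for $j=1,2$. Theorem 1, applied to $u-K*u$ and to its derivative, yields

$$\|u\|_1\le\frac{\pi^2}{8T^2}\|u''\|_1+C_\varepsilon\delta,\qquad\|u'\|_1\le\frac\pi{2T}\|u''\|_1+C_\varepsilon T\delta. \tag{3.4}$$

***Step 4. Second differences.*** Write $p^*_{k+1}-2p^*_k+p^*_{k-1}=\nu_k-\kappa_k$, where

$$\nu_k=\frac{(\Delta p_k^*)^2}{p^*_{k-1}},\qquad\kappa_k=\frac{(p_k^*)^2}{p^*_{k-1}}-p^*_{k+1}\ge0.$$

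The ratios $\Delta p_k^*/p_{k-1}^*$ lie in $[e^{-b}-1,e^a-1]$ and have mean zero with respect to the weights $p^*_{k-1}$. Hence

$$\sum\kappa_k=\sum\nu_k\le(e^a-1)(1-e^{-b})\sum p_k^*\le(1+o(1))s^2/4.$$

The same bound holds for the sequences $\kappa',\nu'$ that belong to $q^*$. In particular $\|u''\|_1\le Cs^2$, and (3.4) gives $\|u\|_1\le C\ell^{-2}$ and $\|u'\|_1\le Cs/\ell$.

On the convex cone $|y|\le2sx$, the partial derivatives of $y^2/x$ with respect to $x$ and $y$ are bounded by $4s^2$ and $4s$. Therefore

$$\sum|\nu_k-\nu_k'|\le8s^2\|u\|_1+4s\|u'\|_1\le Cs^2/\ell.$$

This improves the previous estimate to

$$\|u''\|_1\le\sum\kappa_k+\sum\kappa_k'+Cs^2/\ell\le(1+o(1))s^2/2.$$

Now (3.4) gives

$$\|\tilde\psi\|_1\le\|u\|_1+C\delta\le\frac{(1+o(1))\pi^4}{16(1-5\varepsilon)^2\ell^2}.$$

Since $\varepsilon$ is arbitrary, (3.1) follows. By (2.1), $d_{TV}(p,q)\le\|\tilde\psi\|_1$, which is the upper bound on the integers.

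***Step 5. Densities.*** Let $f,g$ be log-concave densities with the same first $m$ moments. Let $B$ be the density of a sum of $m+1$ independent uniform variables on $[0,1]$. Put $p_k=\int B(k-Hx)f(x)\,dx$, and define $q$ from $g$ in the same way. These are log-concave distributions.

For $j\le m$, Poisson summation shows that $\sum_kk^jB(k-y)$ is a polynomial in $y$ of degree $j$. Hence $p-q$ is $m$-null. As $H\to\infty$, we have $H\tilde p(Hx)\to f(x)$ and $H\tilde q(Hx)\to g(x)$ almost everywhere. By Fatou's lemma, $\|f-g\|_1=2d_{TV}(f,g)$ obeys the bound (3.1).

### 3.2. The Lower Bound

Put $a_1=(1-\varepsilon)\pi^2/(2\ell)$, $J=\lceil\ell\rceil$ and

$$\Phi(t)=\prod_{j\in\mathbb Z}\tanh^{2m}\frac{\pi(t-2\pi j)}{4a_1},\qquad\chi(t)=\sin^{2J}\frac t2.$$

Both functions are even, $2\pi$-periodic and analytic in the strip $|\operatorname{Im}t|\le a_1$. In this strip every factor of $\Phi$ has modulus at most $1$, and $|\chi|\le C$.

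Consider one period, $0\le\operatorname{Re}t\le2\pi$. If $|\operatorname{Re}t-\pi|\le\varepsilon\pi/2$, then

$$|\Phi(t)-1|\le Cm\exp\big(-\pi^2(1-\varepsilon/2)/(2a_1)\big)\le Cm^{-\varepsilon/2}.$$

In the rest of the period $|\chi|\le m^{-c_\varepsilon}$. Shifting the contour, we see that the Fourier coefficients of $\Phi\chi$ are

$$\psi_k=(-1)^k4^{-J}\binom{2J}{J+k}+O\big(m^{-c_\varepsilon}e^{-a_1|k|}\big).$$

The sequence $\psi$ is real, and it is $m$-null because $\Phi$ has a zero of order $2m$ at $0$. With $a=b=(1-\varepsilon)a_1$, the quantities in Lemma 3 satisfy

$$\sum|\psi_k|\to1,\qquad A\to1,\qquad\gamma=O(\ell^{-1/2}).$$

For fixed $m$, truncate $\psi$ far from the origin and restore $m$-nullity by changing $\psi_0,\dots,\psi_m$. This changes the three quantities by arbitrarily little. Lemma 3 now provides finitely supported log-concave distributions with the same first $m$ moments and

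$$d_{TV}(p,q)\ge(1-o(1))\frac{a^2}4=(1-o(1))\frac{(1-\varepsilon)^4\pi^4}{16\ell^2}.$$

By (2.1), the densities in Lemma 3 have distance at least $(1-o(1))a^2/8$. Theorem 3 is proved. □

## 4. The Case of the Binomial Moment Problem

Recall the definition of $\omega(m,r)$ in (1.2), and note that $\omega(m,r)\ge c/m$.

**THEOREM 4.** *There are absolute constants $c,C>0$ such that the following hold for $2\le m<n$ and $1\le r\le(n+1)/2$.*

(i) *In all cases $cm^{-1}e^{-Cm^2/n}\le W_{\mathcal L}(n,m,r)\le C\omega(m,r)$.*

(ii) *If $m\le c\sqrt{rn}$, then $W_{\mathcal L}(n,m,r)\ge c\,\omega(m,r)$ and $W_{\mathcal U}(n,m,r)\ge c$.*

(iii) *If $m\ge C\sqrt{rn}$, then $W_{\mathcal L}(n,m,r)\le Cm^{-1}e^{-cm^2/n}$.*

For $r=1$, parts (i) and (iii) give, after a change of constants,

$$\frac cm\,e^{-Cm^2/n}\le W_{\mathcal L}(n,m,1)\le\frac Cm\,e^{-cm^2/n}\qquad\text{for all }2\le m<n.$$

### 4.1. Log-Concave Distributions: Upper Bounds

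Let $\psi$ be finitely supported with $\sum\psi_k=0$. Put $\psi(y)=\psi_{\lfloor y\rfloor}$ for real $y$, and

$$\Psi(x)=\int_x^\infty\psi(y)\,dy,\qquad F_x(\zeta)=\sum_k\Delta\psi_k\,e^{\zeta(k-x)}.$$

We need a local variant of Bohr's inequality.

**LEMMA 4.** *Let $N\ge1$ and $0<|\lambda|\le T/8$. Assume that $|F_x(\lambda+it)|$ is at most $Be^N$ for all real $t$, and at most $Be^{-N}$ for $|t|\le T$. If $|\psi(y)|\le Y(1+T|y-x|)$ for all $y$, then*

$$|\Psi(x)|\le CY/T+CBe^{-N/2}/|\lambda|.$$

*Proof.* Fix a Schwartz function $\varphi\ge0$ with $\varphi(0)>0$ and Fourier transform supported in $[-1/2,1/2]$. Let $K(y)$ be the probability density proportional to $\varphi(Ty)e^{-y^2/(2\tau^2)}$, where $\tau^2T^2=32N$. Then $K(y)\le CT\varphi(Ty)$, so

$$\Big|\Psi(x)-\int K(y)\Psi(x+y)\,dy\Big|\le Y\int K(y)(|y|+Ty^2)\,dy\le CY/T.$$

Since $\Psi$ has compact support, $\int\Psi(x+y)e^{\zeta y}dy=-F_x(\zeta)/\zeta^2$. By Parseval's formula, with $\zeta=\lambda+it$,

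$$\int K(y)\Psi(x+y)\,dy=-\frac1{2\pi}\int\frac{F_x(\zeta)K^\sharp(\zeta)}{\zeta^2}\,dt,\qquad K^\sharp(\zeta)=\int K(y)e^{-\zeta y}dy.$$

Writing $\varphi$ as a Fourier integral, we find

$$|K^\sharp(\zeta)|\le C\sqrt N\exp\Big(\frac{\tau^2}2\big(\lambda^2-\operatorname{dist}(t,[-T/2,T/2])^2\big)\Big).$$

The exponent is at most $N/4$ for all $t$, and at most $N/4-4N$ for $|t|\ge T$. Thus $|F_xK^\sharp|\le CBe^{-N/2}$ on the whole line. Finally, $\int|\zeta|^{-2}dt=\pi/|\lambda|$. □

Now let $p,q\in\mathcal L$ have the same first $m$ moments, and let $\psi=p-q$. We must estimate $\Psi(r)=-\sum_{k<r}\psi_k$.

By (2.2) and the nonnegativity of the support, $|F_0|\le CMe^{\beta\mu}$ for $\operatorname{Re}\zeta\le\beta$. Lemma 2(a) gives, for $\lambda>0$,

$$|F_0(-\lambda+it)|\le CM\exp\Big(\beta\mu-\frac{2m\beta\lambda}{(\lambda+2\beta)^2+t^2}\Big). \tag{4.1}$$

Directly from (2.2),

$$|\Psi(r)|\le CrM\min\{1,e^{2\beta(r-\mu)}\}. \tag{4.2}$$

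***Step 1. Small variance.*** We claim that

$$|\Psi(r)|\le CM\exp(r-\beta m/12). \tag{4.3}$$

If $\mu>m/12$, this follows from (4.2). Otherwise, regard $F_0$ as a polynomial in $z=e^\zeta$. Then $-\Psi(r)$ is the coefficient of $z^{r-1}$ in $F_0/(1-z)^2$. On the circle $|z|=1/e$, (4.1) with $\lambda=1$ and $|t|\le\pi$ gives $|F_0|\le CMe^{\beta\mu-\beta m/6}$. Cauchy's estimate proves (4.3).

***Step 2. Proof of*** (iii). Suppose that $m\ge C\sqrt{rn}$. The sequence $\Delta\psi$ is $m$-null and supported in $\{0,\dots,n+1\}$, and $\sum|\Delta\psi_k|\le CM$. Moreover $\psi_{t-1}=-\sum_{k\ge t}\Delta\psi_k$. Theorem 2 gives $|\psi_{t-1}|\le CMe^{-cm^2/n}$ for $1\le t\le r$. Therefore $|\Psi(r)|\le CrMe^{-cm^2/n}$.

Take the geometric mean of this bound and (4.3), and use $Me^{-cMm}\le C/m$. The result is

$$|\Psi(r)|\le Cm^{-1}\exp(r-cm^2/n).$$

This proves (iii), if the constant in its hypothesis is large enough.

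***Step 3. Reductions for*** (i). If $r>m/\log m$, then $\omega\ge c/\log^2m$ and Theorem 3 applies. If $r$ is bounded, or $\beta m\ge24r$, then (4.3) gives $|\Psi(r)|\le C/m$. So assume that $r$ is large, $r\le m/\log m$, and

$$\theta:=\sqrt{\beta m/r}\le5.$$

Then

$$M=30\theta^2r/m\le C\theta/\log r,\qquad M/\theta\le Cr/m.$$

Our goal is $|\Psi(r)|\le Cr/(m\log r)$, and for this it suffices to show $|\Psi(r)|\le CM/(\theta\log r)$.

The goal follows from (4.2) if $\theta\le r^{-2/3}$ or $\beta\mu\ge\beta r+\log r$. Excluding these cases, we have $\theta r\ge r^{1/3}$ and $\beta\mu=o(\theta r)$ as $r\to\infty$.

Let $0\le x\le2r$, $T=\theta/3$, $\lambda=-T/8$ and $N=3|\lambda|r$. On the line $\operatorname{Re}\zeta=\lambda$ we have $|F_x|\le CMe^N$. Since $|\lambda|+2\beta\le T$, inequality (4.1) supplies the further factor $\exp(-m\beta|\lambda|/T^2)=e^{-3N}$ when $|t|\le T$. Lemma 4 gives the implication

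$$|\psi(y)|\le Y(1+\theta|y-x|)\text{ for all }y\quad\Longrightarrow\quad|\Psi(x)|\le CY/\theta+CM/r. \tag{4.4}$$

Taking $Y=CM$, we get $|\Psi(r)|\le CM/\theta\le C\theta r/m$. Thus we may also assume that $\theta\ge1/\log r$.

***Step 4. A large difference makes both distributions steep.*** We shall fix absolute constants $K_1\ge1$ and then $K_2\ge1$. The lower threshold for $r$ may depend on both. Put

$$L=\lceil K_1/\theta\rceil,\qquad Y_0=\max_k\frac{|\psi_k|}{1+|k-r|/L}.$$

Then $|\psi(y)|\le2Y_0(1+\theta|y-r|)$. If $Y_0\le K_2M/\log r$, then (4.4) finishes the proof.

Suppose that $Y_0>K_2M/\log r$, and let the maximum be attained at $x$. Interchanging $p$ and $q$ if necessary, put $Y=\psi_x\ge Y_0$. By (2.2),

$$|x-r|\le CL\log r,\qquad e^{\beta|x-\mu|}\le C\log r. \tag{4.5}$$

Maximality implies $|\psi_k|\le Y(1+|k-x|/L)$. Hence (4.4) gives $|\Psi(x')|\le C_1Y/\theta$ whenever $|x'-x|\le L+1$, with $C_1$ independent of $K_1$ and $K_2$.

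Fix $K_1\ge4C_1$. The average of $\psi$ over the $L$ integers on either side of $x$ is then at most $Y/2$. So there are $x_-\in[x-L,x)$ and $x_+\in(x,x+L]$ with $\psi_{x_\pm}\le Y/2$. For each sign,

$$p_x-p_{x_\pm}\ge Y/4\qquad\text{or}\qquad q_{x_\pm}-q_x\ge Y/4. \tag{4.6}$$

Let $C_0M$ bound all $p_k$ and $q_k$, and put $\alpha=Y/(8C_0ML)$. Then

$$\alpha L\le1/8,\qquad\alpha\ge cY_0\theta/M\ge cK_2\theta/\log r\ge cK_2M. \tag{4.7}$$

Each inequality in (4.6) forces a logarithmic slope of size at least $2\alpha$. By log-concavity, the first gives $p_k\le CMe^{-2\alpha|k-x|}$ on the side of $x$ containing $x_\pm$. The second gives the same bound for $q_k$ on the opposite side.

The second alternative cannot hold for both signs, because $q$ is unimodal. If the first held for both signs, we would have $1\le CM/\alpha$, which (4.7) excludes for large $K_2$. Hence the first holds for one sign and the second for the other. We conclude that

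$$p_k,\ q_k\le CMe^{-2\alpha|k-x|}$$

on one and the same side of $x$. Assume that this is the side $k\le x$. The other case is identical, with the strip below reflected.

***Step 5. Using the steepness.*** For large $K_2$ we have $\alpha\ge\beta$. On $\operatorname{Re}\zeta=-\alpha$ we have $|F_x|\le CM/\alpha$. On $\operatorname{Re}\zeta=\beta$, (2.2) and (4.5) give $|F_x|\le CM\log r$. Moreover $\alpha\ge c/\log^2r$ and $\alpha|x-r|\le C\log r$. Thus

$$|F_r|\le Mr^C\qquad\text{for }-\alpha\le\operatorname{Re}\zeta\le\beta.$$

Take $\lambda=-\alpha/2$ and $T=\alpha\log r/(2\pi)$. In Lemma 2(b), the first sine is at least $1/\sqrt2$ and the second is at least $\beta$. For $|t|\le T$ we have $e^{-\pi|t|/(\alpha+\beta)}\ge r^{-1/2}$. Since $m\beta=\theta^2r\ge r/\log^2r$, we obtain

$$|F_r(\lambda+it)|\le Mr^C\exp(-r^{1/3}),\qquad|t|\le T.$$

By (4.7), $T\ge\theta$ if $K_2$ is large, and $T\ge cY_0\theta M^{-1}\log r$. Lemma 4, with $N=r^{1/3}$ and $B=Mr^C$, now gives

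$$|\Psi(r)|\le CY_0/T+CM/r\le CM/(\theta\log r).$$

This proves the upper bound in (i).

### 4.2. Log-Concave Distributions: Lower Bounds

**LEMMA 5.** *For integers $N\ge2$ and $J\ge1$ there is a set $X\subset\{0,\dots,5NJ^2\}$ of $N(J+2)$ points whose fundamental Lagrange polynomials $\Lambda_x$ satisfy*

$$\sum_{x\in X}(1+x)e^{x/(8J)}\max_{|z|\le R}|\Lambda_x(z)|\le\exp(C\sqrt{NR})\qquad\text{for all }R\ge N,$$

*where $z$ is complex.*

*Proof.* Let $X$ be the union of $X_0=\{0,\dots,2N-1\}$ and the blocks $X_j=\{4Nj^2+i:0\le i<N\}$, $1\le j\le J$. Fix $x\in X_j$ and put $j^+=\max(j,1)$.

The product of the distances from $x$ to the other points of its own block is at least $C^{-N}(4N)^{|X_j|-1}$. For $x'\in X_i$ with $i\ne j$,

$$|x-x'|\ge4N|j^2-i^2|\Big(1-\frac1{2(j-i)^2}\Big).$$

The product over $i$ of the last factors is bounded below by a positive constant. Also

$$\prod_{0\le i\le J,\ i\ne j}|j^2-i^2|\ge\tfrac12(J+j)!\,(J-j)!\ge\tfrac12J!^2e^{j^2/(2J)}.$$

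Taking into account the double size of $X_0$, we get

$$\prod_{x'\ne x}|x-x'|\ge C^{-N}(4N)^{|X|-1}J!^{2N}(j^+)^{2N}e^{Nj^2/(2J)}.$$

For $|z|\le R$, the distance $|z-x'|$ is at most $4N(R/N)$ on $X_0$, and at most $4Ni^2(1+R/(Ni^2))$ on $X_i$. Each of these bounds is at least $4N$. Since $\prod_{i\ge1}(1+y/i^2)\le e^{\pi\sqrt y}$,

$$\prod_{x'\ne x}|z-x'|\le(4N)^{|X|-1}J!^{2N}\exp(C\sqrt{NR}).$$

Therefore $|\Lambda_x(z)|\le\exp(C\sqrt{NR})(j^+)^{-2N}e^{-Nj^2/(2J)}$. It remains to use $x\le4Nj^2+2N$ and sum over $x$. □

We construct $m$-null sequences $\psi$ supported in $[-r,n-r]$, apply Lemma 3, and translate by $r$. The resulting gap is $\Gamma\,|\sum_{k\ge0}\psi_k|$. We always take $J=\lceil m/N\rceil$, so that $|X|>m$. Note that $n-r\ge n/3$.

***Case 1. The lower bound in*** (i). Suppose that $m\le n/100$, and put $N=\max\{2,\lceil100m^2/n\rceil\}$. Then $N\le m$ and $5NJ^2\le20m^2/N\le n/5$. Define

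$$\psi_{-1}=1,\qquad\psi_x=-\Lambda_x(-1)\quad(x\in X),$$

and let the other terms be zero. This sequence is $m$-null. By Lemma 5 with $R=N$,

$$\Big|\sum_{k\ge0}\psi_k\Big|\ge1,\qquad\sum_k(1+|k|)|\psi_k|e^{v(k)}\le e^{CN}, \tag{4.8}$$

whenever $a\le1/4$ and $b\le1/(8m)$.

If $m>n/100$, take $\psi_k=(-1)^k\binom n{k+r}$ instead. It satisfies (4.8) with $N=n\le10^4m^2/n$.

In both cases choose $a=e^{-CN}$ and $b=a/(8m)$. Then $A\ge1$ and $\gamma\le1$, and Lemma 3 gives a gap of at least $cm^{-1}e^{-Cm^2/n}$.

***Case 2. The lower bound for $W_{\mathcal L}$ in*** (ii). Put $d=\min(r,m)$. If $d$ is bounded, then so is $m^2/n$, and $\omega\le C/m$. Case 1 then applies. So let $d$ be large.

We first construct a localized trigonometric polynomial with a zero of high order. Put $H=\lceil8\log d\rceil$, $u=\sin^2(t/2)$ and

$$U(t)=\sum_{j\ge H/2}\binom Hju^j(1-u)^{H-j}.$$

Consider the strip $|\operatorname{Im}t|\le a_1=c_1/H$, where $c_1$ is a small absolute constant. By symmetry and periodicity it is enough to look at $0\le\operatorname{Re}t\le\pi$.

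- If $\operatorname{Re}t\le\pi/4$, then $|u|\le|1-u|$, so $|U|\le|\sin t|^H\le(3/4)^H\le d^{-2}$.
- If $\operatorname{Re}t\ge3\pi/4$, then in the same way $|1-U|\le d^{-2}$.
- In between, every term of $1-U=\sum_{j<H/2}\binom Hju^j(1-u)^{H-j}$ has argument $O(Ha_1)$, hence at most $\pi/4$ in absolute value. The sum of the moduli is at most $\cosh^Ha_1\le\sqrt2$. It follows that $|U|\le1$.

With $E=\lfloor d/(2H)\rfloor$ we thus have $|U^E|\le2$ in the strip, and $|U^E-1|\le C/d$ where $|\operatorname{Re}t-\pi|\le\pi/4$.

Fix an even, smooth, nonnegative $2\pi$-periodic function, not identically zero, which vanishes on $[-3\pi/4,3\pi/4]$. Let $\chi=\sum\chi_ke^{ikt}$ be its Fourier sum of order $H$. Then $\chi_0\ge c$ and $\sum(1+|k|)^3|\chi_k|e^{a_1|k|}\le C$.

For real $|t|\le3\pi/4$, the function $\chi$ and its first two derivatives are $O(H^{-3})$. Its third derivative is bounded in the strip. By Taylor's formula, $\chi=O(H^{-3})$ in the part $|\operatorname{Re}t|\le3\pi/4$ of the strip.

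Thus $\eta=\chi U^E$ differs from $\chi$ by $O(H^{-3})$ throughout the strip. Its Fourier coefficients are $\eta_k=\chi_k+O(H^{-3}e^{-a_1|k|})$. Also $\eta$ is even, has degree at most $d$, and vanishes at $t=0$. With $a=a_1/2$ we obtain

$$\sum_{k\ge0}\eta_k=\frac{\eta_0}2\ge c,\qquad\sum_k(1+|k|)|\eta_k|e^{a|k|}\le C. \tag{4.9}$$

Next we make this sequence $m$-null by a very small correction. Put $h=E\lceil H/2\rceil$, so that $d/8\le h\le d/2$. The coefficient sequences of $u$ and $1-u$ have $\ell^1$ norm $1$. Hence $\eta$ is $u^h$ times a trigonometric polynomial whose coefficients have $\ell^1$ norm at most $C2^{d/2}$.

Multiplication by $u$ acts as $-1/4$ times a second difference. So for every real polynomial $P$, Cauchy's estimate gives

$$\Big|\sum_k\eta_kP(k+d)\Big|\le C2^{d/2}\max_{[0,2d]}|P^{(2h)}|\le C2^{d/2}\frac{(2h)!}{(64d)^{2h}}\max_{|z|\le66d}|P|\le C2^{-d}\max_{|z|\le66d}|P|.$$

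Apply Lemma 5 with $R=66d$ and $N=\lceil c_2d\rceil$, where $c_2$ is so small that its right hand side is at most $2^{d/2}$. The numbers $\rho_x=\sum_k\eta_k\Lambda_x(k+d)$ then satisfy

$$\sum_{x\in X}(1+x)e^{x/(8J)}|\rho_x|\le C2^{-d/2}.$$

Put $\psi_k=\eta_k-\rho_{k+d}$, where $\rho=0$ outside $X$. By Lagrange's formula $\psi$ is $m$-null. Its support lies in $[-d,Cm^2/d]$. Since $m^2/d=\max(m^2/r,m)$, this interval is contained in $[-r,n-r]$ when $m\le c\sqrt{rn}$ with $c$ small.

Take $b=\min\{a,1/(8J)\}$. The weighted norm $\sum_k(1+|k|)e^{v(k)}|\rho_{k+d}|$ is at most $C(1+d)e^{ad}2^{-d/2}$, which tends to zero as $d\to\infty$. By (4.9),

$$\Big|\sum_{k\ge0}\psi_k\Big|\ge c,\qquad\sum_k(1+|k|)|\psi_k|e^{v(k)}\le C. \tag{4.10}$$

Lemma 3 gives a gap of at least

$$c\,ab\ge c\min\Big\{\frac1{\log^2d},\frac d{m\log d}\Big\}\ge c\,\omega(m,r).$$

### 4.3. Unimodal Distributions

For $m\le c\sqrt{rn}$, Section 4.2 provides an $m$-null sequence satisfying (4.10). For bounded $d$ this is the sequence of Case 1. Define, on $[-r,n-r]$,

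$$h_k=\sum_{j\le k}|\Delta\psi_j|\quad(k<0),\qquad h_0=\sum_j|\Delta\psi_j|,\qquad h_k=\sum_{j>k}|\Delta\psi_j|\quad(k>0).$$

Both sequences $h\pm\psi$ are nonnegative, nondecreasing up to $0$, and nonincreasing from $0$ on. Their common sum is at most $C\sum(1+|k|)|\psi_k|\le C$.

After normalization and translation by $r$ we have two distributions in $\mathcal U$ with the same first $m$ moments. Their values of $P(\xi\ge r)$ differ by at least $c$. This completes the proof of Theorem 4. □

### 4.4. A Closed Formula for the Union

The accuracy $O(1/m)$ can be reached without solving (1.1). Compute $\sigma^2=2S_2+S_1-S_1^2$, and put $R=\exp(1/(30(1+\sigma)))$. If $S_1>m/2$, let $\hat p_0=0$. Otherwise let

$$\hat p_0=(-1)^m\,[w^m]\ \Big\{\frac1{1+w}\Big(1-\frac{1+w}R\Big)\Big(1-\frac{1+w}{R^2}\Big)^{m+1}\sum_{j=0}^mS_jw^j\Big\}, \tag{4.11}$$

where $[w^m]$ denotes the coefficient of $w^m$. Formally setting $R=\infty$ gives the truncated inclusion–exclusion sum $\sum_{j\le m}(-1)^jS_j$.

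**THEOREM 5.** *If $\xi$ has a log-concave distribution and $m\ge2$, then, for every $n$,*

$$|P(A_1\cup\dots\cup A_n)-(1-\hat p_0)|\le C/m.$$

*Proof.* If $S_1>m/2$, then (2.2) gives $p_0\le CMe^{-\beta m}\le C/m$.

Otherwise put $F(z)=(1-z/R)\sum p_kz^k$, where $R=e^\beta$. The sequence $p_kR^k$ is unimodal, so on $|z|=R$

$$|F(z)|\le2\max_kp_kR^k\le CMe^{\beta m/2}.$$

The function $B(z)=R(z-1)/(R^2-z)$ has modulus $1$ on that circle, and $B(0)=-1/R$. Since $\sum p_k(1+w)^k=\sum S_jw^j$, the residues at $0$ and $1$ give

$$p_0-\hat p_0=\frac{B(0)^{m+1}}{2\pi i}\oint_{|z|=R}\frac{F(z)}{zB(z)^{m+1}}\,dz.$$

The right hand side is at most $CMe^{-\beta m/2}\le C/m$ in absolute value. □

## 5. Applications

**Example 1.** ***Application in PERT***

The path length considered in [17] is a sum of independent beta variables with shape parameters at least $1$. It therefore has a log-concave density, and its moments are easily computed.

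By Theorem 3, any log-concave density with the same first $m$ moments reproduces every probability concerning the path length to within $(\pi^4/32+o(1))/\log^2m$. The estimate is uniform in the number of arcs and in their parameters. It requires no discretization and no knowledge of the mode.

**Example 2.** ***Application in Reliability***

Let $A_i$ be the failure of component $i$, and assume that the number of failures has a log-concave distribution. This holds for independent components, but independence is not needed.

By Theorem 5, the failure probability of a series system is obtained to within $\varepsilon$ from $O(1/\varepsilon)$ binomial moments, whatever the size of the system. For a system that fails when at least $r$ components fail, Theorem 4 shows that $O(r/(\varepsilon\log(r+1)))$ moments suffice. If the distribution is only known to be unimodal, even with known mode, then for $r\le(n+1)/2$ a sufficiently small fixed error requires at least $c\sqrt{rn}$ moments in the worst case.

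## REFERENCES

[1] P. BIZEUL, B. KLARTAG, *Polynomial approximation in $L^2$ of the double exponential via complex analysis*, arXiv:2502.07448.

[2] P. BORWEIN, T. ERDÉLYI, G. KÓS, *Littlewood-type problems on $[0,1]$*, Proc. London Math. Soc., **79** (1999), 22–46.

[3] M. BUN, J. THALER, *Dual lower bounds for approximate degree and Markov–Bernstein inequalities*, Inform. and Comput., **243** (2015), 2–25.

[4] X. CHEN, S. HE, B. JIANG, C. T. RYAN, T. ZHANG, *The discrete moment problem with nonconvex shape constraints*, Oper. Res., **69** (2021), 279–296.

[5] A. ESKENAZIS, P. NAYAR, T. TKOCZ, *Sharp comparison of moments and the log-concave moment problem*, Adv. Math., **334** (2018), 389–416.

[6] G. FREUD, A. GIROUX, Q. I. RAHMAN, *Sur l'approximation polynomiale avec poids $\exp(-|x|)$*, Canad. J. Math., **30** (1978), 358–372.

[7] B. GRECHUK, M. ZABARANKIN, *Sharp Chebyshev inequalities for log-concave densities and distribution functions*, arXiv:2612.03524.

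[8] L. HÖRMANDER, *A new proof and a generalization of an inequality of Bohr*, Math. Scand., **2** (1954), 33–45.

[9] J. KAHN, N. LINIAL, A. SAMORODNITSKY, *Inclusion-exclusion: exact and approximate*, Combinatorica, **16** (1996), 465–477.

[10] A. KLIVANS, R. MEKA, *Moment-matching polynomials*, arXiv:1301.0820.

[11] N. LINIAL, N. NISAN, *Approximate inclusion-exclusion*, Combinatorica, **10** (1990), 349–365.

[12] R. PATURI, *On the degree of polynomials that approximate symmetric Boolean functions*, Proc. 24th ACM STOC (1992), 468–474.

[13] I. PINELIS, *Exact bounds on the distribution function of isotropic log-concave distributions*, arXiv:2610.10289.

[14] A. PRÉKOPA, *The discrete moment problem and linear programming*, Discrete Appl. Math., **27** (1990), 235–254.

[15] A. PRÉKOPA, *Stochastic Programming*, Kluwer, Dordrecht, 1995.

[16] A. A. SHERSTOV, *Approximate inclusion-exclusion for arbitrary symmetric functions*, Comput. Complexity, **18** (2009), 219–247.

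[17] E. SUBASI, M. SUBASI, A. PRÉKOPA, *Discrete moment problems with distributions known to be unimodal*, Math. Inequal. Appl., **12** (2009), 587–610.

[18] G. SZEGŐ, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence, 1975.

[19] R. DE WOLF, *A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions*, arXiv:0802.1816.
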